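\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\SM}{\mathcal{S}}
\newcommand{\AM}{\mathcal{A}}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\Cphi}{C_{\Phi}}
\newcommand{\Ct}{\widetilde{C}_{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\hat{\varepsilon}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\alg}{\textsf{Alg}}
\newcommand{\AR}{\textsf{AdaptReduce}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of the Complexity of\\ Adaptive Reduced Regularization in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
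Yang, Li, Xie and Zhang showed that projected gradient ascent on a regularized MDP, with the coefficient halved between epochs, finds an $\eps$-optimal policy of the original MDP in $O(1/\eps)$ steps. We give a short, self-contained proof of their theorem, with its dependence on every parameter. The proof compares the gradient step, in each state, with a mixture of the current policy and an optimal one. It needs no smoothness bound for the value function, no gradient mapping, no formula for the simplex projection and no warm start. The same comparison proves their theorem for sampled gradients, with $\widetilde O(\eps^{-3})$ trajectories in place of $\widetilde O(\eps^{-5})$.
\end{abstract}

\section{Introduction}
Policy gradient methods are among the basic tools of reinforcement learning, and for tabular Markov decision processes (MDPs) they converge globally although the objective is not concave \cite{agarwal}. They are often run with a convex penalty on the policy, weighted by a coefficient $\lambda$ \cite{geist}. The penalty changes the optimal policy, so $\lambda$ must eventually be small if the original MDP is to be solved.

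Yang, Li, Xie and Zhang \cite{yang} proposed \AR, which solves the regularized problem approximately, halves $\lambda$, and repeats. Their main complexity result \cite[Theorem 3.7]{yang} is that, with projected gradient ascent as the sub-solver, it returns an $\eps$-optimal policy after
\begin{equation}\label{eq:target}
O\left(\frac{|\SM||\AM|\rho\rho_\nu^2\Ct}{\eps(1-\gamma)^3}\right)
\end{equation}
gradient steps. Here $\rho$ and $\rho_\nu$ measure distribution mismatch, and $\Ct$ depends on the regularizer. Their proof bounds the Hessian of the regularized value function, finds an iterate with a small gradient mapping, converts this into approximate stationarity and then into near optimality, and finally tracks the warm start across epochs. Other analyses of the sub-solver either keep the smoothness bound or replace it by a detailed study of the projection.

Is any of this machinery needed? We show that it is not. Our contributions are as follows.
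\begin{itemize}
\item We prove \eqref{eq:target} for the same algorithm under the same hypotheses (Theorem~\ref{thm:main}). The argument consists of the performance difference identity, the two chains of inequalities \eqref{eq:state} and \eqref{eq:sum}, and a scalar recursion. Table~\ref{tab} compares it with earlier proofs.
\item We obtain the two guarantees of \cite{yang} for a general sub-solver from the fact that the optimality gap is Lipschitz in $\lambda$ (Theorem~\ref{thm:reduction}).
\item We extend the argument to sampled gradients (Theorem~\ref{thm:sample}). The number of trajectories is smaller than in \cite[Theorem 3.9]{yang}, and the guarantee holds for the last iterate.
\end{itemize}

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|c|p{7.6cm}|}
\hline
Proof & Smoothness of the value & Other ingredients\\
\hline
Yang et al.\ \cite{yang} & needed & gradient mapping, gradient domination, warm start\\
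\hline
Zhang et al.\ \cite{zhang} & needed & change of variables to occupancy measures, an estimate for the inverse map\\
\hline
Xiao \cite{xiao} & needed & gradient mapping, gradient domination\\
\hline
Liu et al.\ \cite{liu} ($\lambda=0$) & not needed & explicit projection, analysis of its support, exact formula for the improvement in each state\\
\hline
This paper & not needed & one comparison point in each state\\
\hline
\end{tabular}
\caption{What the proofs of an $O(1/\eps)$ bound for projected gradient ascent use, beyond the basic identities of Section~\ref{sec:prelim}.}
\label{tab}
\end{table}

\subsection{Related Work}
Agarwal et al.\ \cite{agarwal} proved an $O(1/\sqrt k)$ rate for projected policy gradient from smoothness and gradient domination. Zhang et al.\ \cite{zhang} improved it to $O(1/k)$ through concavity in the occupancy measure, and Xiao \cite{xiao} reached the same rate through gradient-mapping domination. So an $O(1/k)$ rate is not new. Both proofs need a Lipschitz constant for the policy gradient, and computing it for the regularized objective is a large part of the work in \cite{yang}.

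The closest work is that of Liu, Li, Lin, Wei and Zhang \cite{liu}, continued in \cite{elementary}. For $\lambda=0$ they prove an $O(1/k)$ rate with any constant step size and without smoothness. They bound the improvement in each state from below, and then change the measure in the performance difference identity. We follow this plan. Their bound in each state, however, comes from the explicit form of the projection and an analysis of its support. We replace that part by one line, which also handles the regularizer and gives a stronger bound (Section~\ref{sec:discuss}). Constant step sizes in finite-horizon MDPs are studied in \cite{finite}; our comparison concerns only the discounted problem.

The device in that line is also borrowed. Testing a proximal step against a point on the segment to an optimum is a standard argument in convex optimization \cite{nesterov}, and \cite{zhang} applies it along a segment of occupancy measures. Mixtures of policies go back to conservative policy iteration \cite{kakade}, and Bhandari and Russo \cite{bhandari} view gradient steps as soft policy iteration. Our observation is that the convex argument can be applied directly to the advantage in a single state, which is already concave.

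Halving a regularization coefficient is familiar from the reductions of Allen-Zhu and Hazan \cite{allenzhu}, and Lan \cite{lan} uses diminishing regularization in policy mirror descent. Sample bounds of order $\eps^{-3}$ are known for stochastic gradient methods under weak gradient domination \cite{yuan} and under hidden convexity \cite{fatkhullin}, so we claim no novelty for that exponent.

\section{Preliminaries and Notation}\label{sec:prelim}
\paragraph{Regularized Markov Decision Processes.}
The state space $\SM$ and the action space $\AM$ are finite, $P$ is the transition kernel, and $\gamma\in[0,1)$. Rewards $r(s,a)$ lie in $[0,1]$, as in the gradient analysis of \cite{yang}. A policy $\pi$ assigns to each state a point $\pi_s$ of the simplex $\Delta(\AM)$, and $P^\pi$ is its state transition matrix. The norm $\|\cdot\|$ is Euclidean. For a continuous regularizer $\Omega:\Delta(\AM)\to[0,\Cphi]$ with $\Cphi>0$, a coefficient $\lambda\ge0$ and a state distribution $\xi$, put
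\[
V_\lambda^\pi(s)=\EB_\pi\Big[\sum_{i\ge0}\gamma^i\big(r(s_i,a_i)-\lambda\Omega(\pi_{s_i})\big)\,\Big|\,s_0=s\Big],
\qquad J_\xi(\pi,\lambda)=\sum_s\xi(s)V_\lambda^\pi(s),
\]
and $Q_\lambda^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\lambda^\pi(s')$. Performance is measured under a distribution $\mu$. Gradients are taken under a distribution $\nu$ of full support, and $\pi_\lambda^*$ denotes a maximizer of $J_\nu(\cdot,\lambda)$.

\paragraph{Optimality gap.}
Let $D_\xi(\pi,\lambda)=\max_{\pi'}\{J_\xi(\pi',\lambda)-J_\xi(\pi,\lambda)\}$. A policy is $\eps$-optimal if $D_\mu(\pi,0)\le\eps$. Each function inside the maximum is affine in $\lambda$, with slope at most $\Cphi/(1-\gamma)$ in absolute value, and is at most $1/(1-\gamma)$ at $\lambda=0$. Hence
\begin{equation}\label{eq:lip}
|D_\xi(\pi,\lambda)-D_\xi(\pi,\lambda')|\le\frac{|\lambda-\lambda'|\Cphi}{1-\gamma},
\qquad 0\le D_\xi(\pi,\lambda)\le\frac{1+\lambda\Cphi}{1-\gamma}.
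\end{equation}
We use one textbook fact: a finite discounted MDP has a policy that is optimal from every state \cite[Section 6.2.4]{puterman}. If $V^*$ is its value, then $D_\xi(\pi,0)=\sum_s\xi(s)(V^*(s)-V_0^\pi(s))$ has nonnegative terms, so
\begin{equation}\label{eq:munu}
D_\mu(\pi,0)\le\|\mu/\nu\|_\infty\,D_\nu(\pi,0).
\end{equation}

\paragraph{Performance difference and gradient.}
The row vector $w^\pi=\nu(I-\gamma P^\pi)^{-1}$ counts discounted visits. Its entries are positive and sum to $1/(1-\gamma)$. Fix $\pi$ and $\lambda$, and define the advantage of $p\in\Delta(\AM)$ in state $s$, and its gradient at $\pi_s$, by
\[
A_s(p)=\langle Q_\lambda^\pi(s,\cdot),p\rangle-\lambda\Omega(p)-V_\lambda^\pi(s),
\qquad g_s=Q_\lambda^\pi(s,\cdot)-\lambda\nabla\Omega(\pi_s).
\]
By the Bellman equation for $\pi'$, the vector $(I-\gamma P^{\pi'})(V_\lambda^{\pi'}-V_\lambda^\pi)$ has entries $A_s(\pi'_s)$. In particular $A_s(\pi_s)=0$. Multiplying by $w^{\pi'}$ gives the performance difference identity \cite{kakade}
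\begin{equation}\label{eq:pd}
J_\nu(\pi',\lambda)-J_\nu(\pi,\lambda)=\sum_s w^{\pi'}(s)A_s(\pi'_s).
\end{equation}
Since $w^{\pi'}$ is continuous in $\pi'$, letting $\pi'\to\pi$ gives the usual formula $\nabla_{\pi_s}J_\nu(\pi,\lambda)=w^\pi(s)g_s$ whenever $\Omega$ is differentiable.

\section{Methodology}\label{sec:method}
Algorithm~\ref{alg:ar} is the scheme of \cite{yang}. Throughout we write
\[
\lambda_t=\frac{\lambda_0}{2^t},\qquad b_t=\frac{\lambda_t\Cphi}{1-\gamma}.
\]
By \eqref{eq:lip}, $b_t$ bounds the bias of epoch $t$. All proofs are in the appendix.

\begin{algorithm}[htb]
\caption{\AR\ \cite{yang}}
\label{alg:ar}
\begin{algorithmic}
\STATE {\bfseries Input:} a policy $\hpi_0$, a coefficient $\lambda_0>0$, a number of epochs $T\ge1$, a sub-solver \alg.
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE run \alg\ from $\hpi_t$ with coefficient $\lambda_t$, and call the result $\hpi_{t+1}$
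\ENDFOR
\STATE {\bfseries Return:} $\hpi_T$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{defn}[\cite{yang}]
Fix a state distribution $\xi$ and $\heps\ge0$. The sub-solver has property \textsf{Prop-I}$(\heps)$ if $D_\xi(\hpi_{t+1},\lambda_t)\le\frac14D_\xi(\hpi_t,\lambda_t)+\heps$ for all $t$. It has property \textsf{Prop-II}$(\heps)$ if $D_\xi(\hpi_{t+1},\lambda_t)\le b_t+\heps$ for all $t$.
\end{defn}

\begin{thm}\label{thm:reduction}
Under \textsf{Prop-I}$(\heps)$ and \textsf{Prop-II}$(\heps)$ respectively,
\[
D_\xi(\hpi_T,0)\le\frac{D_\xi(\hpi_0,\lambda_0)}{4^T}+\frac43\heps+3b_T
\qquad\text{and}\qquad D_\xi(\hpi_T,0)\le4b_T+\heps .
\]
\end{thm}

For $\xi=\mu$ these are Theorems 3.1 and 3.2 of \cite{yang}, where both bounds have $6b_T$. The substantial question is how long the sub-solver takes.

\subsection{Projected Gradient Ascent as \alg}
The set of policies is a product of simplices. So a projected gradient step of size $\eta>0$ on $J_\nu(\cdot,\lambda)$ acts on each state separately:
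\begin{equation}\label{eq:step}
\pi_s^+=\argmax_{p\in\Delta(\AM)}\Big\{w^\pi(s)\langle g_s,p-\pi_s\rangle-\frac{1}{2\eta}\|p-\pi_s\|^2\Big\}.
\end{equation}
From now on we make the assumptions of \cite{yang}, with convexity in place of strong convexity.

\begin{asmp}[Regularizer]\label{ass:reg}
$\Omega$ is convex, and $\nabla\Omega$ is $\beta$-Lipschitz on $\Delta(\AM)$.
\end{asmp}

\begin{asmp}[Distribution mismatch]\label{ass:mis}
$\|\mu/\nu\|_\infty\le\rho$, and $w^{\pi_\lambda^*}(s)\le\rho_\nu w^\pi(s)$ for all states $s$, all policies $\pi$ and all $\lambda\in[0,\lambda_0]$. In particular $\rho_\nu\ge1$.
\end{asmp}

Let $\Ct$ be any common upper bound for $1$, $\Cphi$, $\|\nabla\Omega\|_\infty$ and $\beta/|\AM|$. For the last quantity, a bound on the entries of $\nabla^2\Omega$ suffices. The smoothness bound from which \eqref{eq:target} is derived in \cite{yang} has the form
\[
L_\lambda=\frac{4|\AM|(1+\lambda\Ct)}{(1-\gamma)^3}.
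\]
For us $L_\lambda$ is only a number. We use nothing about it except that the pair $(\eta,L)=(1/L_\lambda,L_\lambda)$ satisfies
\begin{equation}\label{eq:adm}
\eta\lambda\beta\le1-\gamma,\qquad L\ge\max\Big\{\frac1\eta,\ \frac{1+\lambda\Cphi}{1-\gamma}\Big\}.
\end{equation}

\begin{thm}[Convergence for a fixed coefficient]\label{thm:fixed}
Let $\lambda\in[0,\lambda_0]$ and let $(\eta,L)$ satisfy \eqref{eq:adm}. From any initial policy, $K\ge1$ steps of \eqref{eq:step} give a policy $\pi^{(K)}$ with
\[
D_\nu(\pi^{(K)},\lambda)\le\frac{4\rho_\nu^2|\SM|L}{K}.
\]
\end{thm}

\begin{rem}
The idea is as follows. Moving a fraction $\theta$ of the way to $\pi_\lambda^*$ earns at least a fraction $\theta$ of its advantage, while the quadratic term in \eqref{eq:step} charges only $O(\theta^2)$. The actual step does at least as well as this move, and at least as well as not moving. The second comparison makes every term of \eqref{eq:pd} nonnegative. We can therefore replace $w^{\pi^+}$ by $w^{\pi_\lambda^*}/\rho_\nu$, and never have to estimate how $w^\pi$ varies with $\pi$.
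\end{rem}

\begin{thm}[Main theorem; Theorem 3.7 of \cite{yang}]\label{thm:main}
Let $0<\eps<6\rho b_0$. Run \AR\ for
\[
T=\Big\lceil\log_2\frac{6\rho\lambda_0\Cphi}{\eps(1-\gamma)}\Big\rceil
\]
epochs. In epoch $t$ take $K_t=\lceil4\rho_\nu^2|\SM|L_t/b_t\rceil$ steps of size $\eta_t$, where $(\eta_t,L_t)$ satisfies \eqref{eq:adm} for $\lambda_t$. Then $\hpi_T$ is $\eps$-optimal, and
\[
\sum_{t<T}K_t\le5\rho_\nu^2|\SM|\sum_{t<T}\frac{L_t}{b_t}\le\frac{60\,|\SM|\rho\rho_\nu^2}{\eps}\max_{t<T}L_t .
\]
In particular, for $L_t=1/\eta_t=L_{\lambda_t}$ the total number of steps is at most
\begin{equation}\label{eq:total}
\frac{240\,|\SM||\AM|\rho\rho_\nu^2(1+\lambda_0\Ct)}{\eps(1-\gamma)^3}.
\end{equation}
\end{thm}

\begin{rem}
With $\lambda_0$ regarded as a constant, \eqref{eq:total} is \eqref{eq:target}. If $\lambda_0$ is large, the middle expression in the theorem gives the bound
\[
\frac{20|\SM||\AM|\rho_\nu^2}{(1-\gamma)^3}\Big(\frac{12\rho}{\eps}+\frac{(1-\gamma)\Ct T}{\Cphi}\Big),
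\]
which matches the two-term estimate in the proof in \cite{yang}. The output remains $\eps$-optimal with longer epochs, such as those of length $128\rho_\nu^2|\SM|L_{\lambda_t}/b_t$ used there. The condition $\eps<6\rho b_0$ says only that $T\ge1$; for larger $\eps$ see Section~\ref{sec:discuss}.
\end{rem}

Now suppose that the MDP can only be simulated from $\nu$. We use the gradient estimator of \cite{yang}, which is recalled in Appendix~\ref{apx:sample}.

\begin{thm}[Sampled gradients]\label{thm:sample}
Let $\delta\in(0,1)$. In Theorem~\ref{thm:main} take $L_t=1/\eta_t=L_{\lambda_t}$, and replace each gradient by its estimate, with the batch sizes and truncation lengths in \eqref{eq:batch}. Then $\hpi_T$ is $\eps$-optimal with probability at least $1-\delta$. The number of steps is at most \eqref{eq:total}, and the number of trajectories is
\[
\widetilde O\left(\frac{|\SM|^2|\AM|^3\rho^3\rho_\nu^4(1+\lambda_0\Ct)^3}{\eps^3(1-\gamma)^7}\right),
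\]
where $\widetilde O$ hides logarithmic factors.
\end{thm}

The trajectory bound in \cite[Theorem 3.9]{yang} is this one multiplied by $(|\SM|\rho\rho_\nu/\eps)^2$. That theorem also requires the best iterate of each epoch to be identified, whereas here each epoch returns its last iterate.

\section{Discussion of \AR\ and the Step Size}\label{sec:discuss}
The proof of Theorem~\ref{thm:main} uses only the last epoch to establish accuracy. Indeed, take the single coefficient $\lambda=\min\{\lambda_0,\ \eps(1-\gamma)/(2\rho\Cphi)\}$. By Theorem~\ref{thm:fixed}, \eqref{eq:lip} and \eqref{eq:munu}, one run of $\lceil8\rho\rho_\nu^2|\SM|L_\lambda/\eps\rceil$ steps of size $1/L_\lambda$ gives an $\eps$-optimal policy, for every $\eps>0$. So the order $1/\eps$ does not depend on halving $\lambda$, as the results of \cite{zhang,xiao} would suggest.

Condition \eqref{eq:adm} also permits longer steps. The choice $L_t=1/\eta_t=(1+\lambda_t(\Cphi+\beta))/(1-\gamma)$ in Theorem~\ref{thm:main} gives at most
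\[
\frac{60\,|\SM|\rho\rho_\nu^2\,(1+\lambda_0(\Cphi+\beta))}{\eps(1-\gamma)}
\]
steps, which saves two powers of $1/(1-\gamma)$.

For $\lambda=0$ every step size is permitted, and we can compare directly with \cite{liu}. Write $\eta_s=\eta w^\pi(s)$ and $\alpha=\max_pA_s(p)$. The key estimate there (Theorem 3.2 of the arXiv version) is $A_s(\pi_s^+)\ge\alpha^2/(\alpha+(2+5|\AM|)/\eta_s)$. Our inequality \eqref{eq:state}, with $q$ a maximizer of $A_s$ and $\theta=\alpha/(\alpha+2/\eta_s)$, gives at once
\[
A_s(\pi_s^+)\ge\frac{\alpha^2(\alpha+1/\eta_s)}{(\alpha+2/\eta_s)^2}\ge\frac{\alpha^2}{\alpha+4/\eta_s}.
\]

\section{Conclusion}
The complexity of \AR\ with projected gradient ascent follows from the concavity of the advantage in each state and one change of measure. This holds for exact and for sampled gradients. We have not revisited the results of \cite{yang} on dynamic programming, softmax policies or duality. Like the original theorem, ours requires a smooth regularizer, and so does not cover the Shannon entropy.

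\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Proofs for Section~\ref{sec:method}}
The main theorem needs only Sections~\ref{apx:fixed} and~\ref{apx:main}.

\subsection{Proof of Theorem~\ref{thm:reduction}}
\begin{proof}
Let $x_t=D_\xi(\hpi_t,\lambda_t)$. Under \textsf{Prop-I}, \eqref{eq:lip} gives $x_{t+1}\le\frac14x_t+\heps+b_{t+1}$, that is,
\[
x_{t+1}-2b_{t+1}-\tfrac43\heps\le\tfrac14\big(x_t-2b_t-\tfrac43\heps\big).
\]
Hence $D_\xi(\hpi_T,0)\le x_T+b_T\le4^{-T}x_0+\frac43\heps+3b_T$. Under \textsf{Prop-II}, \eqref{eq:lip} gives $D_\xi(\hpi_T,0)\le D_\xi(\hpi_T,\lambda_{T-1})+b_{T-1}\le4b_T+\heps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{apx:fixed}
\begin{proof}
Consider one step from $\pi$ to $\pi^+$. Write $\pi^*=\pi_\lambda^*$ and $D=D_\nu(\cdot,\lambda)$, and let $w,w^+,w^*$ be the visit vectors of $\pi,\pi^+,\pi^*$. By \eqref{eq:step}, $\pi_s^+$ maximizes
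\[
m_s(p)=\langle g_s,p-\pi_s\rangle-\frac{\|p-\pi_s\|^2}{2\eta w(s)}
\]
over the simplex. Call the maximum $h_s$, and note that $h_s\ge m_s(\pi_s)=0$.

The function $A_s$ is concave, vanishes at $\pi_s$, and has gradient $g_s$ there. Its gradient is Lipschitz with constant $\lambda\beta\le(1-\gamma)/\eta\le1/(\eta w(s))$. Therefore $m_s(p)\le A_s(p)\le\langle g_s,p-\pi_s\rangle$. The simplex has diameter at most $\sqrt2$, so for all $q\in\Delta(\AM)$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:state}
A_s(\pi_s^+)\ \ge\ h_s\ \ge\ m_s\big(\pi_s+\theta(q-\pi_s)\big)\ \ge\ \theta A_s(q)-\frac{\theta^2}{\eta w(s)}.
\end{equation}
Take $q=\pi_s^*$ and sum over the states:
\begin{equation}\label{eq:sum}
D(\pi)-D(\pi^+)\ \overset{(a)}{\ge}\ \sum_sw^+(s)h_s\ \overset{(b)}{\ge}\ \frac1{\rho_\nu}\sum_sw^*(s)h_s\ \overset{(c)}{\ge}\ \frac{\theta D(\pi)}{\rho_\nu}-\frac{\theta^2|\SM|}{\eta}.
\end{equation}
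Here (a) uses \eqref{eq:pd} for $\pi^+$; (b) uses $h_s\ge0$ and $w^*\le\rho_\nu w^+$; and (c) uses \eqref{eq:pd} for $\pi^*$ and $w^*\le\rho_\nu w$.

Let $M=4\rho_\nu^2|\SM|L$. By \eqref{eq:lip} and \eqref{eq:adm} we have $D(\pi)\le L$, so we may choose $\theta=D(\pi)/(2\rho_\nu|\SM|L)$. Since $1/\eta\le L$, the right side of \eqref{eq:sum} is then at least $D(\pi)^2/M$. Thus the numbers $x_k=D(\pi^{(k)})$ satisfy
\begin{equation}\label{eq:rec}
0\le x_{k+1}\le x_k-x_k^2/M.
\end{equation}
If $x_K=0$ we are done. Otherwise $1/x_{k+1}-1/x_k\ge(x_k-x_{k+1})/x_k^2\ge1/M$ for all $k<K$, and so $x_K\le M/K$.
\end{proof}

\begin{rem}
One may prefer to read the step size in \cite{yang} as the reciprocal of the exact smoothness constant of $J_\nu(\cdot,\lambda)$. That case is covered too. If $J_\nu(\cdot,\lambda)$ is $(1/\eta)$-smooth, its quadratic lower bound is precisely (a) with $w$ in place of $w^+$. The rest is unchanged, and the first condition in \eqref{eq:adm} is not needed.
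\end{rem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}
\begin{proof}
The choice of $T$ means that $b_T\le\eps/(6\rho)<b_{T-1}$. Theorem~\ref{thm:fixed} gives $D_\nu(\hpi_T,\lambda_{T-1})\le b_{T-1}$. By \eqref{eq:munu} and \eqref{eq:lip},
\[
D_\mu(\hpi_T,0)\le\rho\big(D_\nu(\hpi_T,\lambda_{T-1})+b_{T-1}\big)\le4\rho b_T\le\eps.
\]
Since $L_t\ge b_t$, we have $K_t\le5\rho_\nu^2|\SM|L_t/b_t$. Finally, $\sum_{t<T}1/b_t<2/b_{T-1}<12\rho/\eps$.
\end{proof}

\subsection{Sampling}\label{apx:sample}
Fix $\pi$, $\lambda$ and a truncation length $H\ge1$. One trajectory is produced as follows. Start from $\nu$ and follow $\pi$, stopping before each transition with probability $1-\gamma$, and after $H$ transitions at the latest. Call the state reached $s_0$. Draw $a_0$ uniformly, and follow $\pi$ afterwards. Put
\[
Y_{s,a}=|\AM|\,\mathbf 1\{s_0=s,\,a_0=a\}\Big(r(s,a)-\lambda\,\partial_a\Omega(\pi_s)+\sum_{i=1}^{H-1}\gamma^i\big(r(s_i,a_i)-\lambda\Omega(\pi_{s_i})\big)\Big).
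\]
The estimate $\widehat G$ is the average of $N$ independent copies of $Y/(1-\gamma)$, and $\widehat G_s$ replaces $w^\pi(s)g_s$ in \eqref{eq:step}. The expression in large parentheses is at most $B=(1+\lambda\Ct)/(1-\gamma)$ in absolute value.

To deal with rarely visited states, we compare $\widehat G_s$ with a slightly longer exact step.

\begin{lem}\label{lem:est}
Let $0<\tau\le1$, $\ell>0$, $\gamma^H\le\tau$ and $N\ge|\AM|\ell/\tau$. Put $v_s=\max\{w^\pi(s),\tau/(1-\gamma)\}$ and $e_s=\widehat G_s-v_sg_s$. With probability at least $1-2|\SM||\AM|e^{-\ell}$,
\[
\frac{\|e_s\|^2}{v_s}\le\frac{49|\AM|B^2\tau}{1-\gamma}\qquad\text{for all }s.
\]
\end{lem}
\begin{proof}
Fix $(s,a)$. Let $d=(1-\gamma)w^\pi(s)$, $u=(1-\gamma)v_s=\max\{d,\tau\}\le1$ and $\bar d=\Pr(s_0=s)$. Without the cap on the stopping time we would have $\bar d=d$, and the cap matters with probability at most $\gamma^H$. So $|\bar d-d|\le\tau$, which gives $\bar d\le2u$ and $|\bar d-u|\le2\tau$. Also $\EB Y_{s,a}=\bar d\,\bar g$, where $|\bar g|\le B$ and $|\bar g-g_s(a)|\le\gamma^HB\le\tau B$. Hence
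\[
|\EB Y_{s,a}-ug_s(a)|\le3B\tau,\qquad|Y_{s,a}-\EB Y_{s,a}|\le2|\AM|B,\qquad\EB Y_{s,a}^2\le2|\AM|B^2u.
\]
We apply Bernstein's inequality \cite[Chapter 2]{blm}. For $N$ independent copies of a centered variable bounded by $c$ and of variance at most $\sigma^2$, it bounds the absolute value of the average by $\sqrt{2\sigma^2\ell/N}+2c\ell/(3N)$ with probability at least $1-2e^{-\ell}$. With that probability,
\[
(1-\gamma)|e_s(a)|\le3B\tau+2B\sqrt{u\tau}+\tfrac43B\tau\le7B\sqrt{u\tau}.
\]
Take a union bound over $(s,a)$, square, and sum over $a$.
\end{proof}

In epoch $t$, with $B_t=(1+\lambda_t\Ct)/(1-\gamma)\ge b_t$, we use
\begin{equation}\label{eq:batch}
\tau_t=\frac{(1-\gamma)^2b_t^2}{100\rho_\nu^2|\SM||\AM|B_t^2},\qquad
H_t=\Big\lceil\frac{\ln(1/\tau_t)}{1-\gamma}\Big\rceil,\qquad
N_t=\Big\lceil\frac{|\AM|}{\tau_t}\ln\frac{2|\SM||\AM|K_t}{\delta}\Big\rceil,
\end{equation}
and we draw fresh trajectories at every step.

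\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Consider the last epoch and drop its index $t=T-1$. Apply Lemma~\ref{lem:est} at each step, conditionally on the past, with $\ell=\ln(2|\SM||\AM|K/\delta)$. With probability at least $1-\delta$ its conclusion holds at all $K$ steps. We work on this event.

Define $m_s$ and its maximum $h_s\ge0$ as in Section~\ref{apx:fixed}, with $v_s$ in place of $w(s)$. Since $v_s\le1/(1-\gamma)$, we still have $A_s\ge m_s$. Since $v_s\ge w(s)$, the lower bound on $h_s$ in \eqref{eq:state} still holds, and so do (b) and (c) in \eqref{eq:sum}. The sampled step $\pi_s^+$ maximizes $m_s(p)+\langle e_s,p\rangle/v_s$, which is strongly concave with modulus $1/(\eta v_s)$. Comparing it with the maximizer $p$ of $m_s$ gives
\[
A_s(\pi_s^+)\ge m_s(\pi_s^+)\ge h_s+\frac{\langle e_s,p-\pi_s^+\rangle}{v_s}+\frac{\|p-\pi_s^+\|^2}{2\eta v_s}\ge h_s-\frac{\eta\|e_s\|^2}{2v_s}.
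\]
The entries of $w^+$ sum to $1/(1-\gamma)$. So (a) in \eqref{eq:sum} holds up to an error of at most
\[
\frac{25\eta|\AM|B^2\tau}{(1-\gamma)^2}=\frac{b^2}{M},\qquad\text{where }M=4\rho_\nu^2|\SM|L.
\]
With the same $\theta$ as before we get $D(\pi^+)\le D(\pi)-(D(\pi)^2-b^2)/M$, that is,
\[
D(\pi^+)-b\le\big(D(\pi)-b\big)\Big(1-\frac{D(\pi)+b}{M}\Big).
\]
The last factor is nonnegative because $D(\pi)+b\le2L$. Hence $x_k=\max\{D(\pi^{(k)})-b,0\}$ satisfies \eqref{eq:rec}, and $x_K\le M/K\le b$. Thus $D_\nu(\hpi_T,\lambda_{T-1})\le2b_{T-1}$. By \eqref{eq:munu} and \eqref{eq:lip}, $D_\mu(\hpi_T,0)\le3\rho b_{T-1}=6\rho b_T\le\eps$.

The number of steps is the same as in Theorem~\ref{thm:main}. Since $b_t>\eps/(6\rho)$ for $t<T$, every batch has size
\[
N_t=\widetilde O\left(\frac{|\SM||\AM|^2\rho^2\rho_\nu^2(1+\lambda_0\Ct)^2}{\eps^2(1-\gamma)^4}\right).
\]
Multiplying by \eqref{eq:total} gives the stated number of trajectories.
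\end{proof}

\end{document}
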